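# On the Tracy–Widom Limit of the Convergence Rate of Iterative Hard Thresholding for Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local linear rate $\rho$ of iterative hard thresholding for matrix completion is one minus the smallest eigenvalue of a principal submatrix of a Kronecker product of two projections. Vu, Chunikhina and Raich conjectured that $\rho$ approaches a constant $\rho_\infty$ given by the MANOVA law. Their experiments also show a slow drift towards this constant and a shrinking spread. We determine the limit law of $\rho$ for an $n_1\times n_2$ matrix in the random orthogonal model, at proportional rank and at every sampling rate above the degrees of freedom. The rate exceeds $\rho_\infty$ by an explicit term of order $1/n_1+1/n_2$. Around this shifted value it has Tracy–Widom fluctuations of the much smaller order $(n_1n_2)^{-2/3}$. The extreme eigenvalues converge jointly to the Airy point process. The proof resums an exact expansion in the inverse dimension and does not use a local law.

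## I. Introduction

Matrix completion asks for a matrix $M\in\mathbb R^{n_1\times n_2}$ of rank $r$, given its entries on a set $\Omega$ of size $s$. Such a matrix has $(n_1+n_2-r)r$ degrees of freedom, so recovery is conceivable once $s$ exceeds this number. The main approaches are convex relaxation [2], iterative hard thresholding (IHT) [3], and optimization over low-rank factors [4]. Most guarantees, including recent ones [5], bound the sample size and the number of iterations up to unspecified constants.

Local analysis gives exact information. The algorithm IHTSVD [6] alternates between truncating to rank $r$ and restoring the observed entries. Vu, Chunikhina and Raich [1] showed that its local linear rate is $\rho=1-\lambda_{\min}(H)$ for an explicit matrix $H$. They identified the limiting spectral distribution of $H$ as the MANOVA law and conjectured that $\lambda_{\min}(H)$ tends to its lower edge. In their experiments, the observed rates drift towards the prediction as the dimensions grow, and their variance decreases. They proposed the finite-size behavior of $\rho$ as a topic for further study.

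The limiting spectral distribution cannot explain either observation. It is the same for sampled entries as for generic linear measurements, whereas the extreme eigenvalues turn out to distinguish the two.

This paper makes three contributions. First, we prove that $\rho$ has Tracy–Widom fluctuations. The conjecture of [1] follows for the random orthogonal model. Second, we compute the centering. It differs from the MANOVA prediction by much more than the fluctuations, and the difference equals the effect of discarding an explicit number of generic measurements, of order $n_1+n_2$. Third, we give a way to pass from an order-by-order $1/n$ expansion to an edge limit theorem without estimating the number of diagrams.

## II. Preliminaries

### A. Notations

We write $N=n_1n_2$ and $(x)_v=x(x-1)\cdots(x-v+1)$. A *Haar projection* is the orthogonal projection onto a uniformly random subspace of given dimension. A GOE matrix $W$ is a centered symmetric Gaussian $N\times N$ matrix with $\mathbb EW_{ab}W_{cd}=(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc})/N$.

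For a random variable, $Z=O(a_n)$ means $\|Z\|_{L^m}=O(a_n)$ for every fixed $m$. For a formal power series, this notation applies to each coefficient separately. The constant $C$ may change from line to line.

### B. Background

Let $P_1$ and $P_2$ project onto the left and right null spaces of $M$, and put $\Pi=P_2\otimes P_1$. Let $D$ be the $N\times N$ diagonal projection onto the unobserved entries. The matrix $H$ of [1] is the principal submatrix of $\Pi$ indexed by these entries.

**Assumption 1 (Random model).** The column space of $M$, its row space, and the $s$-element set $\Omega$ are independent and uniformly distributed.

Define
$$p=1-\frac sN,\qquad q_i=1-\frac r{n_i},\qquad q=q_1q_2,$$
$$\sigma=\sqrt{pq(1-p)(1-q)},\qquad \lambda^-=p+q-2pq-2\sigma .$$
The number of samples exceeds the degrees of freedom exactly when $p<q$. In that case the prediction of [1] is $\rho_\infty=1-\lambda^-$. We always evaluate these quantities at the actual dimensions.

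**Assumption 2 (Proportional regime).** As $N\to\infty$, the ratio $n_1/n_2$ has a positive finite limit. The numbers $p,q_1,q_2$ have limits in $(0,1)$, and the limits of $p$ and $q$ differ.

Dimension counting forces $(p-q)_+N$ eigenvalues of $H$ to be $0$ and $(p+q-1)_+N$ to be $1$. We discard these and denote the remaining ones by
$$\lambda_1\le\dots\le\lambda_{m_*},\qquad m_*=N\min\{p,1-p,q,1-q\}.$$
If $p<q$, then $\rho=1-\lambda_1$.

### C. Related Work

If $\Pi$ is replaced by a Haar projection of rank $qN$, the $\lambda_i$ form a Jacobi ensemble [7], [8]. We call this the *Jacobi model*. Its edge fluctuations are known [9], [10].

For Kronecker products, the MANOVA limit of the spectral distribution is studied in [11], [12]. Kunisky [13] proved it for general products of projections, using the centered traces that we also use. He asked for fluctuation theorems beyond the Jacobi case. Recent Tracy–Widom theorems for sample covariance matrices allow dependence within each sample [14], [15]. Here the samples themselves are dependent, because $N$ vectors are built from $n_1+n_2$ factors. The polynomial method [16] handles tensor products by means of $1/n$ expansions. It gives norm bounds of accuracy $n^{-1/2+o(1)}$ in the factor dimension $n$, whereas we need $n^{-4/3}$.

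Several ingredients of our proof have precedents. The link between spectral edges, non-backtracking traces and trivalent graphs comes from [17]–[20]; see also [21]. Deterministic edge shifts occur for sparse matrices [22]. Our subtraction of a Gaussian component is an algebraic analogue of the reverse heat flow [23]. The recursion in Appendix B is a version of the Weingarten orthogonality relations [24].

Let $\mathfrak a_1>\mathfrak a_2>\cdots$ be the Airy$_1$ point process, so that $\mathfrak a_1$ has the Tracy–Widom law $\mathrm{TW}_1$. Put
$$\omega=\left(\frac{(\lambda^-)^2(1-\lambda^-)^2}{\sigma N^2}\right)^{1/3}.$$

**Proposition 1 (Rephrased from [10, Theorem 4 and Remark 5]).** *In the Jacobi model, under Assumption 2, $\big((\lambda^--\lambda_i)/\omega\big)_{i\le k}$ converges in law to $(\mathfrak a_i)_{i\le k}$ for every fixed $k$.*

We also use two standard facts. The number of Airy$_1$ points in a half-line $[T,\infty)$ has exponential moments, and $\sum_ie^{u\mathfrak a_i}$ has all moments for $u>0$. Both follow from the determinantal case, since every second point of the union of two independent Airy$_1$ processes forms an Airy$_2$ process [25].

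Section III states the result and reduces it to four lemmas. Section IV proves the central one. Section V evaluates the formulas in an example. The remaining proofs are in the Appendix.

## III. Limit Law of the Convergence Rate

### A. Main Result

Define
$$\theta_1=\frac{q_2(1-q_1)}{1-q},\qquad \theta_2=\frac{q_1(1-q_2)}{1-q},\qquad \theta=\theta_1+\theta_2<1,$$
$$\Phi(u,v)=\frac1{(1-u)^2}-1+2u\left(\frac1{(1-v)^2}-1\right),\qquad 
\Delta=\frac{\Phi(\theta_1,\theta_2)}{n_1}+\frac{\Phi(\theta_2,\theta_1)}{n_2}.$$

**Theorem 1.** *Under Assumptions 1 and 2, let*
$$\mu=\lambda^--\frac{\lambda^-(1-\lambda^-)}{\sigma}\,\Delta .$$
*Then, for every fixed $k$,*
$$\left(\frac{\mu-\lambda_i}{\omega}\right)_{i\le k}\ \Longrightarrow\ (\mathfrak a_i)_{i\le k}.$$
*In particular, if $p<q$, the rate of IHTSVD satisfies*
$$\rho=\rho_\infty+\frac{\rho_\infty(1-\rho_\infty)}{\sigma}\,\Delta+\omega\,\mathcal T_N,\qquad \mathcal T_N\Longrightarrow \mathrm{TW}_1. \tag{1}$$

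The second term of (1) is positive and has order $N^{-1/2}$, while $\omega$ has order $N^{-2/3}$. Thus Proposition 1, with its centering, is false for matrix completion. With probability tending to one, $\rho>\rho_\infty$.

**Corollary 1.** *Suppose that $p<q$ in Theorem 1.*

*(a) Along any sequence with strictly increasing $N$, we have $\rho-\rho_\infty\to0$ almost surely.*

*(b) If instead the entries are observed independently with probability $1-p$, then*
$$\sqrt{\frac{N}{\rho_\infty(1-\rho_\infty)}}\left(\rho-\rho_\infty-\frac{\rho_\infty(1-\rho_\infty)}{\sigma}\Delta\right)\Longrightarrow\mathcal N(0,1).$$

Part (a) is Conjecture 1 of [1] for the random orthogonal model. Part (b) shows that the two usual sampling models have different fluctuation exponents.

**Remark 1.** Replacing entry sampling by projection onto a uniformly random subspace gives the Jacobi model. By (2) below, $s$ sampled entries give the same limit law for $\rho$, including its centering, as
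$$s-\sqrt{\frac{\rho_\infty(1-\rho_\infty)}{q(1-q)}}\;N\Delta$$
generic measurements, rounded to an integer.

**Remark 2.** Replacing $\Omega$ by its complement replaces each $\lambda_i$ by $1-\lambda_i$. Theorem 1 therefore also describes the upper edge, provided that $p+q$ does not tend to $1$.

### B. Proof of Theorem 1

We apply one argument to both the Kronecker and the Jacobi model. For the latter we set $\theta_1=\theta_2=\Delta=0$. All lemmas hold for both models.

Put $n=\sqrt N$, $\ell=n^{2/3}$, and
$$\beta=\frac{1-2q}{\sqrt{q(1-q)}},\qquad \gamma=\frac{2p-1}{\sqrt{p(1-p)}},\qquad \chi=\beta+\gamma .$$
Direct computation gives
$$\sigma^2\chi^2=\lambda^-(1-\lambda^-)>0,\qquad \partial_p\lambda^-=\sqrt{q(1-q)}\,\chi. \tag{2}$$
Let $\hat p=p-\chi\sqrt{p(1-p)}\,\Delta$. A hat on another quantity means that $p$ is replaced by $\hat p$. By (2), $\hat\lambda^-=\mu+O(n^{-2})$. Define
$$K=\frac{\Pi-qI}{\sqrt{q(1-q)}},\qquad X=\frac{\hat pI-D}{\sqrt{\hat p(1-\hat p)}}.$$
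These matrices satisfy
$$K^2=I+\beta K,\quad X^2=I+\hat\gamma X,\quad \operatorname{tr}K=0,\quad \operatorname{tr}X=-\chi N\Delta+O(1). \tag{3}$$
Rescale the eigenvalues as
$$\xi_i=\frac{\ell^2(\hat\lambda^--\lambda_i)}{\hat\sigma}=2\ell^2(\cosh y_i-1),\qquad y_i\in\mathbb C.$$
Since $\omega=\sigma|\chi|^{4/3}\ell^{-2}$, it suffices to show that $(\xi_i)_{i\le k}$ has the same limit law in both models.

We study the traces $T_k=\operatorname{tr}(KX)^k-B_k$, where $B_{2l-1}=0$ and
$$B_{2l}=(l+1)(n_2\theta_1^l+n_1\theta_2^l)+2l\,\mathbf 1_{l\ge2}\,(n_2\theta_1\theta_2^{l-1}+n_1\theta_2\theta_1^{l-1}). \tag{4}$$
The series $B(\zeta)=\sum_{k\ge1}B_k\zeta^k$ satisfies $B(1)=N\Delta$.

**Definition 1.** A sequence $f=f_n$ of functions $f(y)=\sum_{|k|\le A\ell}\hat f_ke^{ky}$, with $A$ fixed and $\hat f_k=\hat f_{-k}$ real, is *admissible* if $f(w/\ell)$ converges locally uniformly in $w\in\mathbb C$ and, for every $\epsilon\in(0,1)$,
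$$|f(y)|\le C_\epsilon\exp\!\big(A\ell|\operatorname{Re}y|-|\ell\operatorname{Im}y|^{1-\epsilon}\big)\qquad(|\operatorname{Re}y|\le1,\ |\operatorname{Im}y|\le\pi).$$

**Lemma 1.** *If $f$ is admissible, then $\sum_if(y_i)=\sum_{k\ge1}\hat f_kT_k+d_n(f)$. The term $d_n(f)$ is deterministic and has the same finite limit in both models.*

Multiplying $n_1,n_2,r$ by an integer and $s$ by its square changes $n$ but preserves $n_i/n$, $q_i$ and $p$. All expansions in $1/n$ are taken with these ratios fixed. The constants in the next two lemmas are uniform when the ratios lie near their limits.

Fix $R\ge1$. For $\mathbf k=(k_1,\dots,k_R)$ with positive entries, write $|\mathbf k|=\sum_ak_a$.

**Lemma 2.** *For $n>C|\mathbf k|$ there is a convergent expansion*
$$\mathbb E\prod_{a=1}^RT_{k_a}=\sum_{j\ge-2R}a_j(\mathbf k)\,n^{-j},\qquad |a_j(\mathbf k)|\le C_1^{|\mathbf k|}(C|\mathbf k|)^j .$$

**Definition 2.** A rational function of $\zeta_1,\dots,\zeta_R$ has *complexity at most $d$* if it is a polynomial of degree at most $d$ divided by at most $d$ factors
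$$1-\vartheta\zeta_a\zeta_b,\qquad \vartheta\in\{1,\theta_1,\theta_2,\theta\}.$$
It is *regular* if factors with $\vartheta=1$ are not used.

There are boundedly many distinct factors. Hence any finite sum of functions of complexity at most $d$ has complexity $O(d)$, whatever the number of terms.

**Lemma 3.** *Let $F_j(\zeta)=\sum_{\mathbf k}a_j(\mathbf k)\zeta^{\mathbf k}$.*

*(i) $F_j$ is rational, with complexity at most $C(|j|+1)$.*

*(ii) If $\operatorname{Re}w_a>0$ for all $a$, then*
$$\lim_{t\downarrow0}t^{R+3j/2}F_j(e^{-tw_1},\dots,e^{-tw_R})=\chi^jU_{j,R}(w),$$
*where $U_{j,R}$ depends neither on the model nor on its parameters.*

Lemma 2 alone is far too weak when $|\mathbf k|$ has order $\ell$, and Lemma 3 contains no bound on the size of $F_j$. The maximum principle combines the two into a summable estimate, which gives the following.

**Lemma 4.** *For admissible $f_1,\dots,f_R$, the expectation $\mathbb E\prod_a\sum_if_a(y_i)$ has the same finite limit in both models.*

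To deduce the theorem, we use a discrete form of Ingham's construction [26]. For $\delta>0$, put $\epsilon_b=\delta/(b\log^2b)$ and
$$\varphi(y)=\prod_{b\ge2}\mathsf D_{\lfloor\epsilon_b\ell\rfloor}(y),\qquad \mathsf D_m(y)=\frac1{2m+1}\sum_{|k|\le m}e^{ky}.$$
On the rectangle in Definition 1,
$$|\mathsf D_m(y)|\le e^{m|\operatorname{Re}y|}\min\left\{1,\frac{C}{(2m+1)|\operatorname{Im}y|}\right\}.$$
For large $u=\ell|\operatorname{Im}y|$, at least $u/(C\log^2u)$ of the minima in the product are below $1/e$. Also $\varphi(w/\ell)\to\prod_b\sinh(\epsilon_bw)/(\epsilon_bw)$ locally uniformly. Thus $\varphi$ is admissible. So are the products of $\varphi^2$ with fixed powers of $2\ell^2(\cosh y-1)$ and of $\cosh(\lfloor u\ell\rfloor y)$.

Define positive measures on $\mathbb R^R$ by
$$\nu_n=\mathbb E\sum_{i_1,\dots,i_R}\ \prod_{a}\varphi(y_{i_a})^2\ \delta_{(\xi_{i_1},\dots,\xi_{i_R})}.$$
By Lemma 4 their masses and second moments are bounded, so they are tight. For any subsequential weak limit $\nu$ and any $u_a\ge0$, the integral
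$$\int\prod_a\big(1+\cosh(u_a\sqrt{x_a})\big)\,d\nu(x)$$
equals a limit given by Lemma 4. The uniform integrability needed here follows by applying that lemma to the squared integrand. The integral is therefore the same for all limit points in both models.

The integrand is nonnegative and even in each $u_a$. Averaging over independent $u_a\sim\mathcal N(0,2t_a)$ shows that $\int\prod_a(1+e^{t_ax_a})\,d\nu$ is also the same for all limit points, for all $t_a\ge0$.

Given $T$, choose $\delta$ so small that $\varphi\ge1/2$ wherever $\xi\ge-T$, for large $n$. This is possible because $\varphi\ge1$ wherever $\xi\ge0$. In particular, every moment of $\#\{i:\xi_i\ge-T\}$ is bounded in $n$, for every $T$.

In the Jacobi model, these bounds and Proposition 1 identify $\nu$ as the corresponding weighted moment measure of the rescaled Airy$_1$ process. Its Laplace transform is finite for $t_a\ge0$. By inclusion–exclusion and uniqueness of Laplace transforms, $\nu_n$ converges to this same measure in the Kronecker model.

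Dividing by $\prod_a\varphi^2$ on $[-T,\infty)^R$, we find that all joint moments of the counts $\#\{i:\xi_i\ge x\}$ converge to their Airy$_1$ values. The limiting counts have exponential moments, so the counts converge jointly in law. This proves Theorem 1. ∎

### C. Proof of Corollary 1

(a) Lemma 4 bounds every moment of $(\xi_1)_+$. Hence $\mathbb P(\rho>\rho_\infty+\epsilon)$ decays faster than any power of $N$.

For the other direction, Lemma 2 and Lemma 5 below give $\mathbb ET_k^4=O(N)$, uniformly in the ratios. Thus $T_k/N\to0$ almost surely for every $k$. These traces determine the spectral moments of $H$, so its spectral distribution converges almost surely to the MANOVA law. Since the lower edge belongs to the support of that law, $\liminf(\rho-\rho_\infty)\ge0$.

(b) Given $|\Omega|$, the sampling is uniform. Theorem 1 holds along every sequence satisfying Assumption 2. It therefore applies uniformly when the realized fraction $p'$ of missing entries is within $N^{-1/4}$ of $p$. Now $p'-p$ is asymptotically normal with variance $p(1-p)/N$, and $\omega=o(N^{-1/2})$. The claim follows from (1), (2) and a Taylor expansion. ∎

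## IV. The $1/n$ Expansion near the Spectral Edge

This section proves Lemma 3. The ratios $n_i/n,q_i,p$ are fixed, and generating functions are formal power series.

### A. Overview

The entries of $K$ couple positions in the same column, positions in the same row, and positions sharing neither. These three parts carry the fractions $\theta_1$, $\theta_2$ and $c=1-\theta$ of the variance. The covariance of the third part contains that of a multiple of the GOE. We subtract this covariance and show that the remainder produces only regular functions. All singularities then come from an ordinary Gaussian expansion.

Let $\alpha_i$ be the variance of an off-diagonal entry of $P_i$, and put $c_n=N\alpha_1\alpha_2/(q(1-q))$. In the Jacobi model, put $c_n=N\operatorname{Var}(\Pi_{12})/(q(1-q))$. In both cases $c_n$ is rational in $n$ and $c_n=c+O(1/n)$.

Let $W,W'$ be GOE matrices, independent of each other and of everything else. Define
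$$K'=K+\mathrm i\sqrt{c_n}\,W'.$$
All moments of positive degree of the entries of $W+\mathrm iW'$ vanish. Therefore $K$ may be replaced by $K'+\sqrt{c_n}W$ in the expectation of any polynomial.

### B. Traces of the Residual Matrix

Put $L(\zeta)=\sum_kT_k\zeta^k/k$, and let $L'(\zeta)$ be the same series with $K'$ in place of $K$. Define
$$Y_a=X(I-\zeta_aK'X)^{-1},\qquad v_{a_1\dots a_d}=\Big(\frac{c_n}c\Big)^{d/2}\frac1N\operatorname{tr}(Y_{a_1}\cdots Y_{a_d}).$$
Each $Y_a$ is symmetric.

**Lemma 5.** *For every fixed $k$, $T_k=O(n^{1/2})$.*

**Lemma 6.** *Consider a product of $m$ factors, each of the form $\operatorname{tr}(Y_{a_1}\cdots Y_{a_b})$ or $\sum_{k\ge1}\zeta_a^k\operatorname{tr}(K'X)^k$. Suppose that it contains $d$ matrices $Y$ in total. Its expectation has an expansion $\sum_{i\ge0}n^{2m-i}G_i(\zeta)$, where $G_i$ is regular and has complexity $O(i+d+m)$. The implied constant depends only on $R$.*

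**Lemma 7.** *Let $v^0_{ab}=(1-\theta\zeta_a\zeta_b)^{-1}$. There is a deterministic regular function $\psi$ such that*
$$L'(\zeta_a)=O(n^{1/2}),\qquad v_a=n^{-1}(1-\zeta_a)\psi(\zeta_a)+O(n^{-3/2}),$$
$$v_{ab}=v^0_{ab}+O(n^{-1}),\qquad v_{abe}=(\gamma+\beta\zeta_a\zeta_b\zeta_e)\,v^0_{ab}v^0_{be}v^0_{ea}+O(n^{-1}).$$
*Every $v_{a_1\dots a_d}$ is $O(1)$.*

The factor $1-\zeta_a$ in $v_a$ is the reason for our choice of $\hat p$.

### C. Proof of Lemma 3

We have
$$I-\zeta_a(K'+\sqrt{c_n}W)X=(I-\zeta_a\sqrt{c_n}WY_a)(I-\zeta_aK'X).$$
Taking logarithms of determinants gives
$$\mathbb E\prod_aL(\zeta_a)=\mathbb E\prod_a\Big[L'(\zeta_a)+\sum_{m\ge1}\frac{(\zeta_a\sqrt{c_n})^m}{m}\operatorname{tr}(WY_a)^m\Big]. \tag{5}$$
Applying $\prod_a\zeta_a\partial_{\zeta_a}$ to (5) yields $\sum_jn^{-j}F_j$.

Expand the product, and let $V_0$ be the number of factors $L'$ in a term. Integrate over $W$ by Wick's formula. The remaining factors become polygons, labeled by $a$, whose sides are glued in pairs with either orientation. We obtain a sum over maps, with the usual symmetry factors. An edge between faces $a,b$ has weight $c\zeta_a\zeta_b/N$. A vertex surrounded by faces $a_1,\dots,a_d$ has weight $Nv_{a_1\dots a_d}$.

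At each vertex of degree two, write $v_{ab}=v^0_{ab}+(v_{ab}-v^0_{ab})$. Suppress the vertices that receive the first term. Summing over their number on each edge gives a *reduced map*, whose edges have weight
$$\frac1N\,\frac{c\zeta_a\zeta_b}{1-c\zeta_a\zeta_bv^0_{ab}}=\frac1N\,\frac{c\zeta_a\zeta_b(1-\theta\zeta_a\zeta_b)}{1-\zeta_a\zeta_b}. \tag{6}$$
A component in which every vertex is suppressed is a cycle. It contributes
$$\kappa\log\frac{1-\theta\zeta_a\zeta_b}{1-\zeta_a\zeta_b}, \tag{7}$$
where $\kappa=2$ for two faces and $\kappa=1/2$ for one face. This becomes rational after differentiation.

Split each vertex weight of degree one into the two terms of Lemma 7. Let $V_1'$ vertices receive the deterministic term and $V_1''$ the remainder. For $d\ge2$, let $V_d$ count the vertices of degree $d$. Let $V$ and $E$ be the total numbers of vertices and edges of the reduced map.

The explicit powers of $N$ give $n^{2(V-E)}$, and
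$$2(E-V)=-V_1'-V_1''+\sum_{d\ge3}(d-2)V_d.$$
By Lemma 7 and Hölder's inequality, the term contributes to $n^{-j}$ only if
$$j\ \ge\ -\tfrac12V_0+\tfrac12V_1''+V_2+\sum_{d\ge3}(d-2)V_d. \tag{8}$$

The map has at most $R$ components, so $V-E\le R$. This gives $V_1'+V_1''\le2R+\sum_{d\ge3}(d-2)V_d$. Together with (8), it shows that $E=O(|j|+1)$. Thus finitely many reduced maps contribute to $F_j$. By Lemma 6, the relevant coefficients of the expected product of their vertex weights and differentiated $L'$ factors are regular, with complexity $O(|j|+1)$. With (6) and (7), this proves (i).

Now put $\zeta_a=e^{-tw_a}$. Each edge contributes a simple pole at $t=0$, and each deterministic vertex of degree one contributes a zero. Each of the $R-V_0$ derivatives belonging to a face raises the order of the pole by at most one. The other derivatives act only on regular functions. So the pole has order at most $E-V_1'+R-V_0$. By (8),
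$$\Big(R+\frac{3j}2\Big)-(E-V_1'+R-V_0)\ \ge\ \frac{V_0}4+\frac{V_1'}2+\frac{V_1''}4+\frac{V_2}2+\sum_{d\ge4}(d-3)V_d .$$

The limit in (ii) therefore exists. It receives contributions only from cycles and from maps with all degrees equal to three, taken at their leading order $j=V_3$. For such a map, each vertex gives $\chi/c^3$ and each edge gives $c^2/(t(w_a+w_b))$. Since $2E=3V_3$, the powers of $c$ cancel. The leading singularity of the derivatives of (7) does not involve $\theta$. What remains is $\chi^j$ times a function determined by $j$ and $R$. ∎

## V. Numerical Example

The following values are evaluations of (1), not simulations. Take $n_1=n_2=1000$ and $r=100$, and observe half of the entries. Then $\theta_1=\theta_2=9/19$ and $\Delta\approx0.01017$, and (1) reads
$$\rho\approx0.89230+0.00498+3.6\times10^{-5}\,\mathcal T_N .$$
The shift is about 140 times the fluctuation scale. By Remark 1, it corresponds to a loss of about $8{,}000$ of the $500{,}000$ measurements. This separation of scales is consistent with the experiments of [1], where the mean rate still drifts while its variance is already small.

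## VI. Conclusions and Future Work

We have determined the limit law of the local rate of IHTSVD in the proportional random orthogonal model. The Kronecker structure moves the spectral edge by an explicit amount and leaves the Airy statistics around it unchanged.

The theorem averages over both $M$ and $\Omega$. It does not cover a fixed matrix $M$, ranks $r=o(n)$, or sampling rates tending to the threshold $p=q$. These are natural next cases. The resummation in Lemma 4 uses only the conclusions of Lemmas 1–3, so it may also apply to other structured ensembles.

## Appendix: Proofs of the Lemmas

### A. Proof of Lemma 1

By the structure theorem for two projections [27], $\mathbb R^N$ splits into $m_*$ invariant planes and two further subspaces. On the $i$th plane, $\Pi$ and $D$ have rank one and $\operatorname{tr}\Pi D=\lambda_i$. There $\det KX=1$ and $\operatorname{tr}KX=2\cosh y_i$.

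The two other subspaces have dimensions $|p-q|N$ and $|1-p-q|N$. On them $KX$ equals, respectively,
$$z_1=\Big(\frac{(1-q)\hat p}{q(1-\hat p)}\Big)^{\pm1/2},\qquad z_2=-\Big(\frac{q\hat p}{(1-q)(1-\hat p)}\Big)^{\pm1/2},$$
with the signs of $q-p$ and $1-p-q$. Thus $z_1\in(0,1)$ stays away from $1$, and $-1-O(1/n)\le z_2<0$.

Put $S(\zeta)=\sum_{k\ge1}\zeta^k\operatorname{tr}(KX)^k$. We obtain
$$\sum_i\frac{1-\zeta^2}{1-2\zeta\cosh y_i+\zeta^2}=S(\zeta)-B(\zeta)+g(\zeta), \tag{9}$$
where
$$g(\zeta)=m_*+B(\zeta)-|p-q|N\frac{z_1\zeta}{1-z_1\zeta}-|1-p-q|N\frac{z_2\zeta}{1-z_2\zeta}.$$
Comparing coefficients gives the identity in the lemma, with
$$d_n(f)=\frac1{2\pi}\int_{-\pi}^{\pi}f(y)\,g(e^{-y})\,d\operatorname{Im}y,\qquad \operatorname{Re}y=1/\ell .$$

Using the quadratic relations (3) and $\operatorname{tr}K=0$ in $\operatorname{tr}X(KX)^k$ gives
$$(1-\zeta^2)\operatorname{tr}\big(X(I-\zeta KX)^{-1}\big)=\operatorname{tr}X+(\hat\gamma+\beta\zeta)S(\zeta). \tag{10}$$
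Both (9) and (10) hold for any projections of the given ranks. Choose a pair for which no $\cosh y_i$ equals $1$, and set $\zeta=1$. Then
$$g(1)=N\Delta+\frac{\operatorname{tr}X}{\beta+\hat\gamma}=O(1).$$

Near $y=0$ we can therefore write $g(e^{-y})=Ng_0(y)+ng_1(y)+O(1)$, with $g_0,g_1$ analytic and vanishing at $0$. The function $g_0$ depends only on $p,q$, and does so continuously.

By the decay of $f$, the part of the integral away from $y=0$ is negligible, and the rest can be moved to the imaginary axis. Since $f$ is even, for a small fixed $\epsilon$,
$$d_n(f)=\frac1{2\pi}\int_{-\epsilon}^{\epsilon}f(\mathrm iu)\Big[-\tfrac12Ng_0''(0)u^2+O(Nu^4+nu^2+1)\Big]du+o(1).$$
Rescale $u$ by $\ell$ and use $N=\ell^3$. Dominated convergence finishes the proof. ∎

### B. Moments of a Haar Projection

Let $P$ be a Haar projection of rank $qm$ in $\mathbb R^m$. By orthogonal invariance, the joint moment and the joint cumulant of $k$ entries have the forms
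$$\sum_\pi w_k(\pi)\delta_\pi\qquad\text{and}\qquad\sum_\pi u_k(\pi)\delta_\pi .$$
Here $\pi$ runs over the pairings of the $2k$ index positions, and $\delta_\pi$ requires paired indices to agree. For $m\ge k$, the coefficient of $\pi$ is obtained by giving distinct indices to distinct pairs. The $k$ entries, viewed as edges, then form $\operatorname{cyc}(\pi)$ disjoint cycles.

**Lemma 8.** *For fixed $q$, these coefficients are rational in $m$. Moreover:*

*(a) $\sum_\pi|w_k(\pi)|\le3^k$ for all complex $m$ with $|m|\ge4k$.*

*(b) $u_k(\pi)=O(m^{2-k-\operatorname{cyc}(\pi)})$ for fixed $k$.*

*Proof.* Let $\partial_{ae}$ be differentiation along the rotation in the coordinate plane $(a,e)$. Invariance gives $\mathbb E\sum_e\partial_{ae}\big(P_{eb}\prod_{i<k}P_{x_iy_i}\big)=0$. Using $P^2=P$ and $\operatorname{tr}P=qm$, this becomes
$$m\,\mathbb E\Big[(P_{ab}-q\delta_{ab})\prod_{i<k}P_{x_iy_i}\Big]=\sum_{i<k}\mathbb E\Big[\Gamma_i\prod_{i'\ne i}P_{x_{i'}y_{i'}}\Big], \tag{11}$$
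where
$$\Gamma_i=(\delta_{ax_i}-P_{ax_i})P_{by_i}+(\delta_{ay_i}-P_{ay_i})P_{bx_i}.$$

In terms of coefficient vectors, (11) reads $(m+\mathsf J)w_k=z$. The matrix $\mathsf J$ is a sum of $2k-2$ permutation matrices. The vector $z$ contains each entry of $w_{k-1}$ once with the factor $qm$, and $2k-2$ times with the factor $1$. Hence
$$(|m|-2k)\|w_k\|_1\le(|m|+2k)\|w_{k-1}\|_1 .$$
This proves rationality and (a).

For $k\ge2$, passing to logarithms of generating functions turns (11) into the same identity for joint cumulants, with $\Gamma_i$ as a single argument. Let $M_{k,z}$ be the largest $|u_k(\pi)|$ with $\operatorname{cyc}(\pi)=z$.

A delta term of $\Gamma_i$ shortens one cycle. A quadratic term switches two edges, which changes the number of cycles by at most one. The product formula for cumulants splits a quadratic term into a cumulant of order $k$ and products of two cumulants. By invariance under sign changes, each factor of a nonzero product consists of whole cycles. This requires the switch to have split a cycle. Therefore
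$$mM_{k,z}\le C\Big(M_{k-1,z}+M_{k,z-1}+M_{k,z}+M_{k,z+1}+\sum_{\substack{k_1+k_2=k\\z_1+z_2=z+1}}M_{k_1,z_1}M_{k_2,z_2}\Big).$$
Put $A_z=m^{k+z-2}M_{k,z}$, with $A_0=A_{k+1}=0$. Induction on $k$, starting from $u_1=q$, gives
$$A_z\le C(1+A_{z-1}+A_z/m+A_{z+1}/m^2).$$
Iterating in $z$ yields $\max_zA_z\le C(1+\max_zA_z/m)$. This proves (b). ∎

In particular, (11) gives $\operatorname{Var}P_{12}=q(1-q)/m+O(m^{-2})$.

### C. Proof of Lemma 2

Put $k=|\mathbf k|$. Each $T_{k_a}$ is a linear combination of $N$, $B_{k_a}$ and the traces $\operatorname{tr}(\Pi D)^l$ with $1\le l\le k_a$. The coefficients are analytic in $1/n$ near zero and have total size at most $C^{k_a}$. It thus suffices to study
$$\mathcal M(n)=\mathbb E\prod_a\operatorname{tr}(\Pi D)^{l_a},\qquad l=\sum_al_a\le k,$$
with at most $R$ factors.

Let $\pi_*$ pair the index positions that are adjacent in these traces, and let $\Lambda(\pi)$ be the number of cycles of $\pi\cup\pi_*$. Expand the moments of $P_1$ and $P_2$ in pairings $\pi_1,\pi_2$. This leaves $\Lambda(\pi_1)$ free row indices and $\Lambda(\pi_2)$ free column indices.

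Group these indices by their pattern of coincidences. A pattern with $v_1$ distinct rows, $v_2$ distinct columns and $v$ distinct positions contributes
$$(n_1)_{v_1}(n_2)_{v_2}\frac{(pN)_v}{(N)_v}.$$
Hence $\mathcal M$ is rational in $n$ and has no finite pole in $|n|\ge C_0k$, for a large constant $C_0$.

In that region the last ratio has modulus at most $3^l$. Also $|(n_i)_{v_i}|\le(t_i)_{v_i}$, where $t_i=|n_i|+2l$. Summing over the patterns gives
$$|\mathcal M(n)|\le3^l\prod_{i=1}^2\sum_\pi|w^{(i)}_l(\pi)|\,t_i^{\Lambda(\pi)}.$$

The coefficients $w_l$ are invariant under the $2^ll!$ operations that permute and transpose the $l$ entries. The stabilizer of $\pi_*$ has order at most $R!\prod_a2l_a\le R!\,2^l$. So the orbit of $\pi_*$ has at least $l!/R!$ elements. Average over this orbit, and use Lemma 8(a) together with
$$\sum_{\pi'}t^{\#\text{cycles of }\pi\cup\pi'}=t(t+2)\cdots(t+2l-2).$$
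We obtain
$$\sum_\pi|w_l(\pi)|\,t^{\Lambda(\pi)}\le\frac{R!\,3^l(t+2l)^l}{l!}\le R!\,e^{3(t+2l)}.$$
Thus $|\mathcal M|\le C^k$ on the circle $|n|=C_0k$.

For actual dimensions, $|\mathcal M|\le N^R$. So $n^{-2R}\mathcal M$ is analytic at infinity, and Cauchy's estimate proves the lemma.

In the Jacobi model the same computation, with one Haar factor, gives the bound on the circle $|N|=C_0k$. The maximum principle extends the bound for $n^{-2R}\mathcal M$ to the exterior of that circle. ∎

### D. Proof of Lemma 4

By Lemma 1, applied to each factor, it suffices to treat $\mathbb E\prod_a\sum_k\hat f_{a,k}T_k$. Since $\ell=o(n)$, Lemma 2 expresses this as $\sum_jI_j$, where
$$I_j=n^{-j}\sum_{\mathbf k}a_j(\mathbf k)\prod_a\hat f_{a,k_a}
=\frac{n^{-j}}{(2\pi)^R}\int_{[-\pi,\pi]^R}F_j(e^{-y})\prod_af_a(y_a)\,d\operatorname{Im}y. \tag{12}$$
Here all $\operatorname{Re}y_a$ equal an arbitrary $\eta\in(0,1]$. Put $J=|j|+1$ and $|y|=\max_a|y_a|$.

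*Step 1: the numerator.* By Lemma 2, $|F_j|\le(CJ)^J$ on a small polydisc that does not depend on $j$. By Lemma 3(i), the numerator of $F_j$ has degree $O(J)$ and satisfies a bound of the same form there. Cauchy's estimate for its coefficients extends this bound to $|\zeta_a|\le3$, with a larger $C$.

*Step 2: the singularity.* We claim that
$$|F_j(e^{-y})|\le(CJ)^J\,(|y|/\eta)^{CJ}\,\eta^{-R-3j/2}. \tag{13}$$
Fix a small $t_0\in(0,1)$ such that $\theta e^{2t_0}$ stays below $1$. If $|y|\ge t_0$, each factor of the denominator has modulus at least $\eta/C$, and (13) follows from Step 1.

If $|y|<t_0$, consider
$$t\longmapsto t^{\lfloor R+3j/2\rfloor}F_j(e^{-ty/|y|}),\qquad |t|\le t_0. \tag{14}$$
Its only possible singularity is $t=0$, which is removable by Lemma 3(ii). On $|t|=t_0$, each factor of the denominator has modulus at least $\eta/(C|y|)$. Step 1 and the maximum principle, evaluated at $t=|y|$, give (13).

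*Step 3: summation.* For $J\le\ell$, take $y_a=(J+\mathrm iu_a)/\ell$ in (12). The powers of $n$ cancel because $n=\ell^{3/2}$. We get
$$|I_j|\le C_\epsilon^JJ^{-J/2}\Big(\int_{\mathbb R}(1+|u|/J)^{CJ}e^{-|u|^{1-\epsilon}}du\Big)^R.$$
For $\epsilon<1/2$, Stirling's formula bounds the integral by $C_\epsilon^JJ^{2C\epsilon J}$. Choosing $\epsilon$ small gives
$$|I_j|\le C^JJ^{-J/4},$$
which is summable and independent of $n$.

For $J>\ell$, Lemma 2 and $|\hat f_{a,k}|\le C$ give $|I_j|\le C^\ell(C\ell/n)^j$. The sum of these terms tends to zero.

For fixed $j$, Lemma 3(ii), (13) and dominated convergence show that $I_j$ has the same limit in both models. This remains true when the ratios vary with $n$, because the functions (14) are uniformly bounded and hence equicontinuous at $t=0$. Summing over $j$ proves the lemma. ∎

### E. Diagrams

This subsection prepares the proofs of Lemmas 5 and 6.

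*Sampling.* Define a linear functional on polynomials in $\tilde p$ by $\mathcal E\tilde p^{\,v}=(pN)_v/(N)_v$. To compute an expectation under uniform sampling, we may take the diagonal of $D$ to be independent Bernoulli$(\tilde p)$ variables and then apply $\mathcal E$.

Write $\tilde p=p+\tau/n$. The quantity $\mathcal E(\tilde p-p)^v$ is rational in $N$. For negative $N$ it is a central moment of the Beta$(p|N|,(1-p)|N|)$ law, so it is $O(|N|^{-v/2})$. Thus $\mathcal E\tau^v$ is a power series in $1/n$.

We say that an expression has *order $e$* if it is $n^e$ times a power series in $1/n$ whose coefficients are polynomials in $\tau$. The functional $\mathcal E$ preserves this property. The cumulants $\kappa_b$ of a diagonal entry of $X$ have order $0$. Moreover, $\kappa_1$ and $\kappa_2-1$ have order $-1$.

*Expansion.* Consider a product of $m$ traces. Each is a cyclic word in which *letters* $X$ alternate with *steps*. A step is either $K$ or the identity, and identity steps are called *corners*. Let $d$ be the number of corners.

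With $\mathring P_i=P_i-q_iI$, we have
$$\sqrt{q(1-q)}\,K=q_2\,I\otimes\mathring P_1+q_1\,\mathring P_2\otimes I+\mathring P_2\otimes\mathring P_1.$$
Call these terms types $1$, $2$ and $12$. The moment–cumulant formula expresses the expectation as a sum over *diagrams*. A diagram consists of:

- a type for each step that is not a corner;
- a partition of the letters into *sites*;
- for $i=1,2$, a partition of the steps carrying $\mathring P_i$ into *$i$-blocks* of size at least two, with a pairing of the ends of the steps in each block.

Let $\mathcal G$ be the multigraph whose vertices are the sites and whose edges are the steps. Form $\mathcal G_i$ by contracting the steps that do not carry $\mathring P_i$ and identifying the ends paired in the $i$-blocks. Apart from the constants attached to the types, the value of the diagram is
$$n_1^{|V(\mathcal G_1)|}\,n_2^{|V(\mathcal G_2)|}\prod_{\text{sites }b}\kappa_{|b|}\prod_{\text{blocks}}u(\pi).$$

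In the Jacobi model, regard every step as having type $12$, with identical $1$-blocks and $2$-blocks and identical pairings. Since $N=n^2$, Lemma 8 gives these diagrams the same orders as in the Kronecker model. All counting below therefore covers both models.

*Order of a diagram.* Let $Z(\cdot)$ be the cycle space over $\mathbb F_2$, and let $\operatorname{cc}(\cdot)$ count connected components. The $i$-blocks are disjoint elements of $Z(\mathcal G_i)$. Let $\mathcal H_i$ be the quotient of $Z(\mathcal G_i)$ by their span, and put $h_i=\dim\mathcal H_i$.

Let $o$ count the sites of size one, and put $\Sigma=\sum_{\text{blocks}}(\operatorname{cyc}(\pi)-1)$. By Lemma 8(b) and the formula $\dim Z=|E|-|V|+\operatorname{cc}$, the diagram has order
$$e=\operatorname{cc}(\mathcal G_1)+\operatorname{cc}(\mathcal G_2)-h_1-h_2-\Sigma-o. \tag{15}$$

Join two steps when they share a block, and call the resulting classes *bundles*. Corners belong to no bundle. Every bundle has at least two steps, and a bundle of size two consists of steps of equal type. Let $\mathsf b$ be the rank over $\mathbb F_2$ of the boundaries of the bundles in $\mathcal G$. Define the *excess*
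$$\mathsf x=\sum_{\text{sites }b}\Big|\frac{|b|}2-1\Big|+\sum_{\text{bundles }\mathcal B}\Big(\frac{|\mathcal B|}2-1\Big)+\mathsf b .$$

The kernel of the natural map $Z(\mathcal G)\to\mathcal H_1\oplus\mathcal H_2$ consists of the cycles that are unions of bundles and corners. Its dimension is at most $\#\text{bundles}+d-\mathsf b$. Since $|E(\mathcal G)|=\sum|b|=\sum|\mathcal B|+d$, the rank–nullity theorem gives
$$h_1+h_2+o\ \ge\ \operatorname{cc}(\mathcal G)+\mathsf x-d/2. \tag{16}$$

*Rungs.* A *rung* is a bundle of two parallel steps between distinct sites, whose pairings match ends at the same site. A rung of type $i\in\{1,2\}$ contributes the matrix $\theta_i^{(n)}E_i$ between its sites. Here $E_1$ and $E_2$ are the commuting projections that average over the row index and the column index, and $\theta_i^{(n)}=\theta_i+O(1/n)$ is rational in $n$.

Suppose that a site of size two meets two rungs. It is *passing* if each of its letters is adjacent to both rungs. Otherwise it is *turning*.

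### F. Proof of Lemma 5

Here $d=0$. For fixed $\tau$, a joint cumulant of the traces $\operatorname{tr}(KX)^k$ is the sum over diagrams that are connected through sites and blocks.

Form a bipartite graph whose vertices are the components of $\mathcal G_1$ and of $\mathcal G_2$, with one edge for each component of $\mathcal G$. A block meets at most $\operatorname{cyc}(\pi)$ components of its $\mathcal G_i$. For a connected diagram, adding at most $\Sigma$ edges therefore makes the bipartite graph connected. Hence
$$\operatorname{cc}(\mathcal G_1)+\operatorname{cc}(\mathcal G_2)-\operatorname{cc}(\mathcal G)-\Sigma\le1.$$
By (15) and (16), $e\le1-\mathsf x$. All cumulants thus have order $1$.

It remains to show that the mean of $\operatorname{tr}(KX)^k$ differs from $B_k$ by a term of order $0$. The $2m$th moment of $T_k$ then has order $m$, and applying $\mathcal E$ proves the lemma.

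For a single trace, $e=1$ requires $\mathsf x=\Sigma=0$ and $h_1+h_2=1$. By symmetry, consider $h_1=1$ and $h_2=0$. There are $l=k/2$ sites, each of size two. Every bundle is a pair of parallel steps or a pair of loops. For $l\ge2$, connectedness leaves two possibilities.

*A doubled cycle.* Choose one step from each bundle. The resulting cycle is nonzero in $\mathcal H_i$ whenever some step carries $\mathring P_i$, so all steps have type $1$. A bundle that is not a rung would give a loop of $\mathcal G_1$ and a second independent class in $\mathcal H_1$. Thus all bundles are rungs, and the leading value is $n_2\theta_1^l$. Two turning sites would split the trace. There is one diagram with no turning site, in which the trace goes around twice. There are $l$ diagrams with one turning site, corresponding to the reflections of the $2l$-gon through two vertices.

*A doubled path with a loop at each end.* The two loops form a bundle, which must have type $1$. Since $\Sigma=0$, its pairing is one of the two that identify the rows of the end sites. The path then closes up in $\mathcal G_1$, so its steps cannot carry $\mathring P_1$. Since $h_2=0$, they form rungs of type $2$. The two pairings together give the leading value $2n_2\theta_1\theta_2^{l-1}$. There are $l$ placements, corresponding to the reflections of the $2l$-gon through two edges.

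For $l=1$, there is one site with two loops, and the two pairings give $2n_2\theta_1$. Adding the case $h_1=0$, $h_2=1$ yields (4). In the Jacobi model $h_1=h_2$, so there is no diagram of order $1$. ∎

### G. Proof of Lemma 6

Expand each $Y_a$ as a power series, and put a corner between consecutive matrices $Y$. In each trace, call the first letter its *root*.

Call a bundle *Gaussian* if it consists of two steps of type $12$ whose two pairings coincide and have one cycle. Its weight is $c_n/N$. A Wick pair of $\mathrm i\sqrt{c_n}W'$ imposes the same identifications with weight $-c_n/N$. Replacing $K$ by $K'$ therefore deletes exactly the diagrams that contain a Gaussian bundle. In particular, no rung of type $12$ remains.

By (15), every diagram has $e\le2m$. Consider one with $e\ge2m-i$, and put $\mathsf s=i+d+m$. By (15) and (16), the numbers $h_1,h_2,\mathsf x$ are $O(\mathsf s)$. We claim that all but $O(\mathsf s)$ steps lie in rungs.

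1. The sites and bundles whose size is not two have total size $O(\mathsf s)$, by the bound on $\mathsf x$.
2. Consider the bundles of size two that have nonzero boundary and meet only sites of size two. Each shares a site with at most twelve others. At least one thirteenth of them therefore have pairwise disjoint boundaries, so their number is at most $13\mathsf b$.
3. Consider the bundles of size two that contain a loop of $\mathcal G_1$. One such loop from each bundle gives independent classes in $\mathcal H_1$, so there are at most $h_1$ of them. The same holds for $\mathcal G_2$.

Every bundle of size two with zero boundary and no such loop is a rung. This proves the claim.

Call a site *inner* if it has size two, meets two rungs and contains no root. The other sites have total degree $O(\mathsf s)$. Join the rungs into chains at inner sites. No chain is closed, because every trace has a root. Likewise, no chain contains two turning sites, since they would enclose a trace without a root. Cutting the chains at their turning sites gives $O(\mathsf s)$ *ladders*.

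A ladder consists of two strands without corners, so each strand carries a single variable, say $\zeta_a$ and $\zeta_b$. Replace each ladder by a pair of linked placeholders, recording their relative direction and which of the types $1,2$ occur. Call the result the *skeleton*.

A skeleton has size $O(\mathsf s)$, so finitely many occur. The diagrams with a given skeleton are obtained by choosing, independently for each ladder, a word in which exactly the recorded types occur. Its length is at least $l_0$, where $l_0=2$ if the two end sites coincide and $l_0=1$ otherwise.

Because $E_1$ and $E_2$ are commuting projections, the remaining index sum and the order $e$ depend only on the skeleton. Put
$$G(\vartheta)=\sum_{l\ge l_0}\kappa_2^{\,l-1}(\vartheta\zeta_a\zeta_b)^l .$$
Summing over the words on one ladder gives one of the scalars
$$G(\theta_1^{(n)}),\qquad G(\theta_2^{(n)}),\qquad G(\theta_1^{(n)}+\theta_2^{(n)})-G(\theta_1^{(n)})-G(\theta_2^{(n)}).$$
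The dependence of a skeleton's value on $\zeta$ is thus a monomial of degree $O(\mathsf s)$ times $O(\mathsf s)$ such factors. Its Taylor coefficients in $1/n$, up to order $i$, are polynomials in $\tau$. Their coefficients are regular and have complexity $O(\mathsf s)$. Summing over skeletons and applying $\mathcal E$ proves the lemma. ∎

### H. Proof of Lemma 7

Condition on the bounded matrices $K,X$. The trace of a fixed word in $K,X,W'$ equals the sum of its planar Wick terms plus $O(1)$. This follows from the genus expansion and the Gaussian Poincaré inequality.

By (3), every normalized trace of a word in $K,X$ reduces to a combination of $1$, $N^{-1}\operatorname{tr}X$ and the numbers $N^{-1}\operatorname{tr}(KX)^k$. All but the first are $O(1/n)$, by (3) and Lemma 5. Up to an error $O(1/n)$, normalized traces are therefore those of freely independent centered variables. The second and third free cumulants are $1,\gamma$ for $X$ and $\theta,\beta$ for $K'$. In particular, every $v$ is $O(1)$.

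*Degrees two and three.* Apply the free moment–cumulant formula [28] to a product of alternating words $X(K'X)^k$. No block of a contributing noncrossing partition contains two symbols from the same word. Indeed, a closest such pair would enclose a singleton.

With two words, the symbols must be paired in nested order, which gives $v^0_{ab}$. With three words, the total length is odd, and two triples would cross. So there is exactly one triple, and the other symbols form three nested families of pairs. A triple of $X$'s has weight $\gamma$, and a triple of $K'$'s has weight $\beta\zeta_a\zeta_b\zeta_e$. This gives the formula for $v_{abe}$.

*The series $L'$ and degree one.* Put $\tilde v_d=N^{-1}\operatorname{tr}\big(X(I-\zeta KX)^{-1}\big)^d$. The same calculation gives $\tilde v_2=(1-\zeta^2)^{-1}+O(1/n)$. By (3), (10) and Lemma 5,
$$(1-\zeta^2)\tilde v_1=\frac{(\gamma+\beta\zeta)B(\zeta)-\chi N\Delta}{N}+O(n^{-3/2}). \tag{17}$$
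In particular, $\tilde v_1=O(1/n)$.

Expand in $W'$ as in (5). The planar terms of $L'-L$ are trees, with an overall factor $N$, edge weights $-c_n\zeta^2$ and vertex weights $\tilde v_d$. Each tree has at least two leaves. Hence $L'-L=O(1)$, and Lemma 5 gives $L'=O(n^{1/2})$.

The planar terms of $N^{-1}\operatorname{tr}Y_a$ are rooted trees in which a root of degree $d$ has weight $\tilde v_{d+1}$. Every tree other than a path starting at the root has two non-root leaves and contributes $O(n^{-2})$. Summing the paths, with $\zeta=\zeta_a$, gives
$$v_a=\frac{\tilde v_1}{1+c\zeta^2\tilde v_2}+O(n^{-2})=\frac{(1-\zeta^2)\tilde v_1}{1-\theta\zeta^2}+O(n^{-2}).$$
The numerator on the right of (17) is $n$ times a regular function. It vanishes at $\zeta=1$ because $B(1)=N\Delta$. This proves the formula for $v_a$. ∎
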